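# Parametric-Rate Identification of Monotone Wiener Systems without a Noise Model or Mixing Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The nonlinearity of a Wiener system is recovered when an unknown disturbance acts between the two blocks. The input is white and Gaussian, the impulse response is square summable with a nonzero first coefficient, and the characteristic is strictly monotone but not necessarily smooth. The disturbance is bounded in probability and does not anticipate the input. Otherwise it is arbitrary: it may be non-Gaussian, nonstationary, and strongly dependent. An explicit algorithm with no tuning parameter recovers the inverse characteristic, up to an affine map and uniformly on compact intervals, at the optimal rate $n^{-1/2}$. In stationary ergodic systems the error is asymptotically normal, with a variance determined by a single marginal distribution. If the characteristic is continuous and that distribution has a smooth density with regular light tails, a series correction brings the variance arbitrarily close to the efficiency bound for independent data. Modified algorithms retain the rate for dead zones and quantizers and, under an excitation condition, for unknown input distributions with a density bounded below on a known interval.**

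## I. Introduction

In a Wiener system, a linear filter is followed by a memoryless nonlinearity $m$, and the signal between them is not measured. Greblicki [8], [9] noticed that, when the input and the internal noise are Gaussian, the regression of the input on the output is proportional to $m^{-1}$. The main theorems of [9] show that orthogonal series estimates of this regression are pointwise consistent. They assume white Gaussian noise, an exponentially stable filter, and a strictly monotone $m$ with a bounded derivative. With $p$ derivatives, the rate obtained is $n^{-(2p-1)/(4p+4)}$, which is $n^{-1/4}$ for $p=2$.

The method was extended to the invertible part of a general characteristic in [10] and is developed further by Greblicki and Pawlak [11]. It relies on Gaussianity and on smoothing, and its rates are slower than $n^{-1/2}$. Pawlak *et al.* [15] admit non-Gaussian signals, but with a finite impulse response and noise added at the output. Song and Chen [17] treat internal noise and recover the nonlinearity consistently when it is a polynomial.

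Two other lines of work do reach $n^{-1/2}$. The first matches output quantiles with those of the internal signal; see Solé-Casals *et al.* [16] and Zhang *et al.* [22]. The rate is proved in [22] for an internal signal with short memory and a *known* distribution, so for the fully Gaussian system of [9] the rate itself is not new. The second concerns transformation models; see Horowitz [13], Ye and Duan [21], Chen [4], and Chiappori *et al.* [5]. These are the results closest to ours. The noise distribution is unknown there, but the observations are independent and identically distributed, and smooth densities are assumed.

We obtain $n^{-1/2}$ without a known noise distribution, a noise density, moments, stationarity, or any decay of dependence. Theorem 1 gives a bound valid for every sample size, together with a matching lower bound. Theorems 2 and 3 show that in ergodic systems memory does not affect the limit variance either and that, under a regularity condition on a marginal density, the efficiency bound for independent data can be approached. Theorems 4 and 5 relax the assumptions on the input and on the characteristic. We know of no earlier result of this kind for noise that acts before an unknown nonlinearity.

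Several ingredients are borrowed. That a randomized input neutralizes *additive* noise of arbitrary structure or long memory is known; see Granichin [7] and Efromovich [6]. Recovering a transformation by integrating a ratio of derivatives is the idea of [13]. We combine it with Stein's identity [18], which, as we show, can be applied along each trajectory with only a martingale error.

## II. The Identification Problem

The system is

$$Y_n=m(V_n),\qquad V_n=\sum_{i\ge1}\lambda_iU_{n-i}+Z_n,\tag{2.1}$$

where the inputs $U_n$ are independent and identically distributed and $\lambda_1\ne0$. We observe $(U_{i-1},Y_i)$, $i=1,\dots,n$. Except in Theorem 4, the input is standard Gaussian, with density $\varphi$ and distribution function $\Phi$.

The scale of $V_n$ can be absorbed in $m$, so we put $\lambda_1=1$. Let $\xi_n=V_n-U_{n-1}$, and let $\mathcal F_{n-1}$ be generated by $U_j$, $j\le n-2$, and $\xi_j$, $j\le n$. Our only structural assumption is

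$$V_n=U_{n-1}+\xi_n,\qquad U_{n-1}\text{ is independent of }\mathcal F_{n-1}.\tag{2.2}$$

It holds for every disturbance independent of the input. It also allows $\xi_n$ to depend on past outputs, as in a feedback loop excited by the dither $U_n$.

The characteristic is recovered over a compact interval $D$ of output values. We assume that, for some real function $\mu$,

$$\{v:m(v)\le y\}=(-\infty,\mu(y)]\quad\text{for all }y\in D,\tag{2.3}$$

$$\mu\text{ is continuous on }D.\tag{2.4}$$

For a continuous strictly increasing $m$, both conditions hold on every $D$ inside its range, with $\mu=m^{-1}$. Left-continuous jumps of $m$ are allowed, and $m$ need not be monotone at levels outside $D$. A decreasing characteristic is handled by changing the sign of the input.

A constant can be moved from $Z_n$ into $m$. We therefore fix $y_0\in D$ and put $\mu(y_0)=0$. Let $J$ be the smallest interval containing $\mu(D)$, and let $L$ be an upper bound on its length.

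To obtain the parametric rate we ask that

$$\sup_nP\{|\xi_n|>M\}\to0\quad\text{as }M\to\infty.\tag{2.5}$$

In (2.1), this is true whenever $\sum\lambda_i^2<\infty$ and $\{Z_n\}$ is bounded in probability. The hypotheses of [9] thus imply (2.2)–(2.5).

Below, $\|\cdot\|_D$ is the supremum norm on $D$, and $c,C$ are positive constants. The symbol $\int_a^b$ means $\int_{(a,b]}$ for $a\le b$ and $-\int_{(b,a]}$ otherwise.

## III. The Algorithm

Define

$$A_n(y)=\frac1n\sum_{i=1}^n1\{Y_i\le y\},\qquad B_n(y)=-\frac1n\sum_{i=1}^nU_{i-1}1\{Y_i\le y\}.$$

Our estimate of $\mu$ is

$$\mu_n(y)=\int_{y_0}^y\frac{dA_n(z)}{B_n(z)},\tag{3.1}$$

where $1/B_n$ is read as zero when $B_n\le0$. The estimate is nondecreasing and is computed by one sort and two cumulative sums. An unknown input variance would change it only by a constant factor.

To explain (3.1), we introduce the random functions

$$H(v)=\frac1n\sum_{i=1}^n\Phi(v-\xi_i),\qquad h(v)=\frac1n\sum_{i=1}^n\varphi(v-\xi_i).$$

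By (2.2),

$$P\{V_i\le v\mid\mathcal F_{i-1}\}=\Phi(v-\xi_i),\qquad E\{-U_{i-1}1\{V_i\le v\}\mid\mathcal F_{i-1}\}=\varphi(v-\xi_i).$$

Hence, with $v=\mu(y)$,

$$A_n(y)=H(v)+e_A(v),\qquad B_n(y)=h(v)+e_B(v),\tag{3.2}$$

where $e_A$ and $e_B$ are averages of martingale differences.

The functions $H$ and $h$ may converge slowly or not at all. However, $H'=h$ on every trajectory, so that $\int_0^v dH/h=v$ exactly. The memory of the system cancels in this ratio.

## IV. The Convergence Rate

We measure the excitation of $J$ by the random number $\kappa_n=\min_Jh$. Since $0\in J$, for every $M$,

$$\kappa_n\ge\varphi(L+M)\,n^{-1}\#\{i\le n:|\xi_i|\le M\}.\tag{4.1}$$

*Theorem 1:* Let the input be standard Gaussian.

(a) Let (2.2)–(2.4) hold. For every $p\ge4$ there is a $C$, depending only on $p$ and $L$, such that for all $n$

$$E\Big[\sqrt n\,\kappa_n\min\big(1,\|\mu_n-\mu\|_D\big)\Big]^p\le C.$$

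Thus $\mu_n$ is uniformly consistent whenever $\sqrt n\,\kappa_n\to\infty$ in probability. Under (2.5),

$$\|\mu_n-\mu\|_D=O_P(n^{-1/2}).$$

(b) Let $D=[y_0,y]$ with $y>y_0$. For every $n$, every $s\ge1$, and every estimate $\tilde\mu$, there is a system with a linear $m$, $L=1$, and white Gaussian $\{\xi_i\}$ in which

$$P\Big\{|\tilde\mu-\mu(y)|\ge\tfrac14\min(1,s/\sqrt n)\Big\}\ge\tfrac14,\qquad P\{\kappa_n\ge c/s\}\ge1-Cs/n.$$

Here $c$ and $C$ are absolute constants.

By (b), the order $1/(\kappa_n\sqrt n)$ cannot be improved over our class. In particular, more than the order of $\sqrt n$ visits of $\xi_i$ to a bounded set suffice for consistency, while the order of $\sqrt n$ visits may not.

*Proof of Theorem 1:* (a) Put $\varepsilon_n=\sup_J\max(|e_A|,|e_B|)$. Apply Lemma A1 in Appendix A with $t_n=1/n$ and the weights $1$, $U_{i-1}^+$, and $U_{i-1}^-$. Its hypotheses hold because $|u|^j\varphi(u)$ is bounded and integrable for every $j\ge0$. We obtain

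$$E\varepsilon_n^p\le Cn^{-p/2}.\tag{4.2}$$

Next we bound the variation of $1/h$. Take a subinterval of $J$ with center $v_0$ and length at most 1. The function $h(v)e^{(v-v_0)^2/2}$ is a positive combination of exponentials, and hence convex. Its reciprocal is therefore unimodal and bounded by $1/\kappa_n$, so its variation is at most $2/\kappa_n$. After multiplication by $e^{(v-v_0)^2/2}$, we find that the variation of $1/h$ on the subinterval is at most $(4e^{1/8}-2)/\kappa_n<3/\kappa_n$. On $J$ it is at most $3(L+1)/\kappa_n$.

If $\varepsilon_n\le\kappa_n/2$, Lemma B1 in Appendix B now gives

$$\min(1,\|\mu_n-\mu\|_D)\le10(L+1)\varepsilon_n/\kappa_n.$$

If $\varepsilon_n>\kappa_n/2$, this inequality is trivial. Together with (4.2), it proves the moment bound.

By Markov's inequality, the fraction in (4.1) is below $1/2$ with probability at most $2\sup_iP\{|\xi_i|>M\}$. Hence (2.5) implies $1/\kappa_n=O_P(1)$.

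(b) Let $\eta=\min(1,s/\sqrt n)$ and consider

$$Y_i=y_0+(y-y_0)(\theta U_{i-1}+s\zeta_i),\qquad\theta\in\{1,1+\eta\},$$

where $\{\zeta_i\}$ is standard white Gaussian noise independent of the input. Here $\xi_i=s\zeta_i/\theta$ and $\mu(y)=1/\theta$, so the two values of $\mu(y)$ differ by at least $\eta/2$.

The Kullback–Leibler divergence between the two records is $n\eta^2/(2s^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the two systems, therefore, the error is at least $\eta/4$ with probability at least $1/4$. In both, $P\{|\xi_i|\le1\}\ge c/s$, and the claim about $\kappa_n$ follows from (4.1) and Chebyshev's inequality. ∎

## V. The Limit Distribution

Suppose now that, for some nonrandom probability distribution $G$,

$$\frac1n\sum_{i=1}^nb(\xi_i)\to\int b\,dG\quad\text{in probability, for all bounded continuous }b.\tag{5.1}$$

Every stationary ergodic sequence satisfies (5.1). No speed of convergence is required.

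Let $U\sim\Phi$ and $\xi\sim G$ be independent. Let $V=U+\xi$ have density $f$ and distribution function $F$. For functions of $(u,x)$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Phi\otimes G)$, and $E_n\eta=n^{-1}\sum_i\eta(U_{i-1},\xi_i)$. Define

$$\psi_v(z)=-\int_0^v\frac{1\{z\le w\}}{f(w)}\,dw,\qquad\ell_v(u,x)=\psi_v'(u+x)-u\,\psi_v(u+x),$$

where $\psi_v'(z)=(1\{z\le v\}-1\{z\le0\})/f(z)$. The empirical counterpart of $\ell_{\mu(y)}(U_{i-1},\xi_i)$ is

$$\hat\ell_i(y)=\frac{1\{Y_i\le y\}-1\{Y_i\le y_0\}}{B_n(Y_i)}+U_{i-1}\int_{y_0}^y\frac{1\{Y_i\le z\}}{B_n(z)}\,d\mu_n(z).$$

*Theorem 2:* Let the input be standard Gaussian, and let (2.2)–(2.4) and (5.1) hold. Then, uniformly in $y\in D$ and with $v=\mu(y)$,

$$\mu_n(y)-\mu(y)=E_n\ell_v+o_P(n^{-1/2}).\tag{5.2}$$

For each $y\in D$, $\sqrt n(\mu_n(y)-\mu(y))$ converges in distribution to $N(0,\sigma^2)$, where

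$$\sigma^2=\left|\int_0^v\frac{dw}{f(w)}\right|+\int_0^v\!\!\int_0^v\frac{F(\min(w,z))}{f(w)f(z)}\,dw\,dz.$$

Moreover, $n^{-1}\sum_i\hat\ell_i(y)^2\to\sigma^2$ in probability.

Confidence intervals can therefore be computed as if the observations were independent, however long the memory of the system is.

*Proof:* By (5.1) and equicontinuity, $h\to f$ and $h'\to f'$ uniformly on $J$ in probability. In particular, $1/\kappa_n=O_P(1)$. Substitute (3.2) in (3.1) and use

$$\frac1{h+e_B}=\frac1h-\frac{e_B}{h^2}+O_P(1/n).$$

This gives, uniformly in $y$,

$$\mu_n(y)-v=\int_0^v\frac{de_A}h-\int_0^v\frac{e_B}h\,dw-\int_0^v\frac{e_B}{h^2}\,de_A+O_P(1/n).$$

In the third integral, replace $e_B$ by the step function $e_B^{(k)}$ of Lemma A1. Since $e_A$ has variation at most 2, the cost is $O_P(2^{-k/4}n^{-1/2}+1/n)$. After integration by parts on each of the $2^k$ cells, the resulting integral is $O_P(2^k/n)$. Choosing $2^k$ of order $n^{2/5}$ shows that the third integral is $O_P(n^{-3/5})$.

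In the first two integrals, $h$ can be replaced by $f$ at a cost of $o_P(n^{-1/2})$. For the first, this follows by integration by parts. Thus

$$\mu_n(y)-v=\int_0^v\frac{de_A}f-\int_0^v\frac{e_B}f\,dw+o_P(n^{-1/2}).\tag{5.3}$$

When the definitions of $e_A$ and $e_B$ are inserted, the two terms $\int_0^v h/f\,dw$ cancel, and (5.2) remains.

Stein's identity $E\,Ub(U)=E\,b'(U)$ gives $E\ell_v(U,x)=0$ for every $x$. It also gives

$$\|\ell_v\|^2=E\psi_v'(V)^2+E\psi_v(V)^2=\sigma^2.$$

Asymptotic normality now follows from Lemma A2.

Finally, the uniform consistency of $B_n$ and $\mu_n$ and an integration by parts yield

$$|\hat\ell_i(y)-\ell_{\mu(y)}(U_{i-1},\xi_i)|\le o_P(1)(1+|U_{i-1}|),\tag{5.4}$$

uniformly in $i\le n$ and $y\in D$. With Lemma A2, this proves the last assertion. ∎

## VI. The Series Algorithm

We now reduce the variance by using the fact that the residuals $\hat\xi_i=\mu_n(Y_i)-U_{i-1}$ should be nearly independent of $U_{i-1}$. Approaching an efficiency bound through a growing list of moment conditions is a classical device; see Chamberlain [3].

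Call $\omega$ a *hat* if it is a triangular function of height 1 with three rational nodes. Let $\chi_1,\chi_2,\dots$ enumerate the functions

$$\chi(u,x)=\omega'(u)\,\Omega(x)/\varphi(u),$$

where $\omega$ is a hat, and $\Omega$ is either 1 or $\int_{-\infty}^x\tilde\omega$ for a hat $\tilde\omega$. Then $E\chi_k(U,x)=0$ for all $x$. With $\dot\chi=\partial\chi/\partial x$, put

$$T_{kn}=\frac1n\sum_i\chi_k(U_{i-1},\hat\xi_i),\qquad\hat\tau_{ki}=\chi_k(U_{i-1},\hat\xi_i)+\frac1n\sum_j\dot\chi_k(U_{j-1},\hat\xi_j)\,\hat\ell_i(Y_j).$$

Let $\hat c\in\mathbb R^N$ minimize

$$\frac1n\sum_i\Big(\hat\ell_i(y)-\sum_{k\le N}c_k\hat\tau_{ki}\Big)^2+\frac{|c|^2}N.$$

The corrected estimate is

$$\mu_{nN}(y)=\mu_n(y)-\sum_{k=1}^N\hat c_kT_{kn}.$$

For the comparison with the efficiency bound, we assume that $G$ has a positive, continuously differentiable density $g$ whose score $\gamma=g'/g$ satisfies

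$$\int\gamma^2g<\infty,\qquad(1+|\gamma|)\min(G,1-G)\le Cg.\tag{6.1}$$

Examples are the Gaussian and logistic densities and finite Gaussian mixtures. With $v=\mu(y)$ and $0/0=0$, define

$$I(a)=E\,\mathrm{var}\{a'(V)+\gamma(\xi)a(V)\mid\xi\},\qquad\sigma_*^2=\sup_{a\in C_c^\infty(\mathbb R)}\frac{[a(v)-a(0)]^2}{I(a)}.$$

*Theorem 3:* Let the input be standard Gaussian, and let (2.2) and (5.1) hold. Let $m$ be continuous and strictly increasing on $\mathbb R$, and let $y$ lie in its range.

(a) For every fixed $N$, $\sqrt n(\mu_{nN}(y)-\mu(y))$ converges in distribution to $N(0,\sigma_N^2)$. The variance depends on the system only through $G$ and $v$.

(b) Under (6.1), $\sigma_N^2\to\sigma_*^2$ as $N\to\infty$.

(c) Under (6.1), for every $\eta>0$ there is a family of systems with independent, identically distributed $\xi_i$, indexed by $t$ and equal to $(m,g)$ at $t=0$, in which every sequence of estimates satisfies

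$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|t|\le K/\sqrt n}nE_t[\tilde\mu_n-\mu_t(y)]^2\ge\sigma_*^2-\eta.$$

Part (c) is a standard information bound, as in [1]. The new point is that the same estimates approach it under every form of dependence allowed by (2.2) and (5.1).

*Proof:* (a) Put $\delta_n(w)=\mu_n(m(w))-w$, so that $\hat\xi_i-\xi_i=\delta_n(V_i)$. Let all the hats in $\chi_1,\dots,\chi_N$ be supported in $[-K,K]$.

The estimate $\mu_n$ is monotone, and it is consistent at $m(\pm(2K+1))$. Hence, with probability tending to one, whenever $|U_{i-1}|\le K$ and $|V_i|>2K+1$, both $\xi_i$ and $\hat\xi_i$ lie outside $[-K,K]$ and on the same side. For such indices, replacing $\hat\xi_i$ by $\xi_i$ changes nothing. For $|V_i|\le2K+1$, we have $\delta_n(V_i)=O_P(n^{-1/2})$ uniformly. Taylor's formula gives

$$T_{kn}=E_n\chi_k+\int\delta_n\,d\nu_{kn}+O_P(1/n),\qquad\nu_{kn}(S)=E_n[\dot\chi_k1\{u+x\in S\}].$$

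Let $\nu_k(S)=E[\dot\chi_k(U,\xi)1\{V\in S\}]$. The measures $\nu_{kn}$ and $\nu_k$ have bounded total variation and a common compact support, and $\nu_k$ has no atoms. Lemma A2, applied to the positive and negative parts of $\dot\chi_k$, and monotonicity show that the distribution function of $\nu_{kn}-\nu_k$ tends uniformly to zero in probability.

By (5.3) and integration by parts, $\delta_n$ is the sum of $e_A/f$, a function whose supremum and variation are $O_P(n^{-1/2})$, and a remainder $o_P(n^{-1/2})$. Replacing $e_A/f$ by $e_A^{(l)}/f$ costs $O_P(2^{-l/4}n^{-1/2}+1/n)$. For fixed $l$, the supremum and variation of $e_A^{(l)}/f$ are $O_P(n^{-1/2})$. Integrating by parts, and letting first $n$ and then $l$ tend to infinity, we obtain

$$\int\delta_n\,d(\nu_{kn}-\nu_k)=o_P(n^{-1/2}).$$

Thus, by (5.2),

$$T_{kn}=E_n\tau_k+o_P(n^{-1/2}),\qquad\tau_k=\chi_k+\int\ell_w\,\nu_k(dw).$$

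On compact intervals, $w\mapsto\ell_w(u,x)$ has supremum and variation at most $C(1+|u|)$. This and (5.4) give, uniformly in $i$,

$$|\hat\tau_{ki}-\tau_k(U_{i-1},\xi_i)|\le o_P(1)(1+|U_{i-1}|).$$

By Lemma A2, $\hat c$ converges in probability to the unique minimizer $c^N$ of $\|\ell_v-\sum_{k\le N}c_k\tau_k\|^2+|c|^2/N$. The same lemma proves (a), with

$$\sigma_N^2=\Big\|\ell_v-\sum_{k\le N}c_k^N\tau_k\Big\|^2.$$

(b) Let $R$ be the component of $\ell_v$ orthogonal to all the $\tau_k$. For every finitely supported $c$ and all large $N$,

$$\|R\|^2\le\sigma_N^2\le\Big\|\ell_v-\sum c_k\tau_k\Big\|^2+|c|^2/N.$$

Hence $\sigma_N^2\to\|R\|^2$. By Lemma B2, $\|R\|^2=\sigma_*^2$.

(c) Take $a\in C_c^\infty$ and a bounded $b$ with a bounded continuous derivative and $Eb(\xi)=0$. For small $t$, let

$$\mu_t=\mu+t[a(\mu)-a(0)],\qquad g_t=(1-tb)g.$$

The pairs $(U_{i-1},\mu(Y_i))$ are then independent, with density

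$$\varphi(u)\,g_t\big(w+t[a(w)-a(0)]-u\big)\,(1+ta'(w)).$$

Its square root is continuously differentiable in $t$, and its Fisher information is continuous because $\int\gamma^2g<\infty$. The family is thus differentiable in quadratic mean [20, Lemma 7.6]. Its score at zero is

$$a'(V)+\gamma(\xi)[a(V)-a(0)]-b(\xi).$$

The local asymptotic minimax theorem [20, Theorem 8.11] bounds the left side of (c) from below by $[a(v)-a(0)]^2$ divided by the variance of the score. This variance tends to $I(a)$ as $b$ approaches, in $L^2(G)$, the conditional mean of the first two terms given $\xi$. It remains to choose $a$ close to the supremum. ∎

## VII. The Modified Algorithms

### A. Unknown input distribution

Let the input have an unknown distribution $Q$ such that

$$Q(S)\ge c|S|\quad\text{for all Borel }S\subset(-1,1].\tag{7.1}$$

Any other known interval can be rescaled to this one. Atoms are permitted, and no smoothness is needed.

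Divide $(-1,1]$ into $\lceil\sqrt n\rceil$ equal half-open cells. Let $\pi_n$ be the histogram density estimate computed from $n$ earlier inputs $U_{-n},\dots,U_{-1}$. With $q(u)=\max(1-|u|,0)$ and its left derivative $q'$, redefine

$$A_n(y)=\frac1n\sum_i\frac{q}{\pi_n}(U_{i-1})1\{Y_i\le y\},\qquad B_n(y)=\frac1n\sum_i\frac{q'}{\pi_n}(U_{i-1})1\{Y_i\le y\}.$$

The ratios are set to zero outside $(-1,1]$ and on empty cells. In this subsection,

$$h(v)=\frac1n\sum_iq(v-\xi_i),\qquad H(v)=\int_{-\infty}^vh.$$

*Theorem 4:* Let (2.2)–(2.4) and (7.1) hold, and let $1/\min_Jh=O_P(1)$. Then (3.1), with the new $A_n$ and $B_n$, satisfies $\|\mu_n-\mu\|_D=O_P(n^{-1/2})$.

Under (5.1), the condition on $h$ holds if $G$ gives positive mass to $(v-1,v+1)$ for each $v\in J$.

*Proof:* Let $d\in[n^{-1/2},2n^{-1/2}]$ be the cell length. Let $Q_j\ge cd$ be the probability of cell $j$ and $(1+z_j)Q_j$ its empirical frequency. Chernoff's bound gives $P\{z_j<-1/2\}\le e^{-nQ_j/8}$. We may therefore work on the $\mathcal F_0$-event that all $z_j\ge-1/2$. On that event $\pi_n\ge c/2$.

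The measure $\nu(du)=Q(du)/\pi_n(u)$ gives mass $d/(1+z_j)\le2d$ to cell $j$. The mass of the first $l$ cells is

$$ld-d\sum_{j\le l}z_j+d\sum_{j\le l}\frac{z_j^2}{1+z_j}.$$

The second term is $O_P(n^{-1/2})$ uniformly in $l$. This follows from Lemma A1, applied to the earlier inputs with weight $d/Q_j$ on cell $j$ and $t_n=n^{-1/2}$. The third term is at most $2d\sum_jz_j^2$, whose mean is at most $2d\sum_j1/(nQ_j)=O(n^{-1/2})$. Hence

$$\sup_{|x|\le1}\big|\nu((-1,x])-(x+1)\big|=O_P(n^{-1/2}).\tag{7.2}$$

With $v=\mu(y)$, the conditional mean of the $i$th summand of $A_n(y)$ is $\int q(u)1\{u\le v-\xi_i\}\,\nu(du)$. For $B_n$, replace $q$ by $q'$. These integrands have uniformly bounded variation. By (7.2), the averages of the conditional means are thus within $O_P(n^{-1/2})$ of $H(v)$ and $h(v)$, uniformly in $v$.

The weights $q/\pi_n$ and $(q')^\pm/\pi_n$ are bounded, and $\nu$ gives mass at most $2(t+2d)$ to an interval of length $t$. By Lemma A1 with $t_n=n^{-1/2}$, the martingale errors are also uniformly $O_P(n^{-1/2})$. Since $|h'|\le1$, the variation of $1/h$ on $J$ is $O_P(1)$. Lemma B1 completes the proof. ∎

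### B. Dead zones and quantizers

A flat part of $m$ produces a jump of $\mu$, so (2.4) fails. We then match shifts, following the idea used for independent data in [4] and by Klein and Sherman [14]. Let $D=[y_0,y_1]$ and define

$$A_n(y,t)=\frac1n\sum_ie^{tU_{i-1}-t^2/2}1\{Y_i\le y\},\qquad\bar\mu_n(y)=\inf\{t\ge0:A_n(y,t)\le A_n(y_0,0)\}.$$

*Theorem 5:* Let the input be standard Gaussian, and let (2.2), (2.3), and (2.5) hold. Then $\|\bar\mu_n-\mu\|_D=O_P(n^{-1/2})$.

*Proof:* With $H$ and $h$ as in Section III,

$$A_n(y,t)=H(\mu(y)-t)+e(\mu(y),t),$$

where $e$ is an average of martingale differences. Lemma A1 applies to $e(\cdot,0)$. It also applies to $\partial_te(\cdot,t)$, through the weights $[(u-t)e^{tu-t^2/2}]^\pm$, with constants uniform in $t\in[0,L+1]$. Integrating in $t$, we obtain

$$\varepsilon=\sup_{v\in J,\ 0\le t\le L+1}|e(v,t)|=O_P(n^{-1/2}).$$

Let $\kappa=\min_{[-1,1]}h$. As in Theorem 1, $1/\kappa=O_P(1)$. Take any $\eta\in(2\varepsilon/\kappa,1]$. For $0\le t\le\mu(y)-\eta$,

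$$A_n(y,t)\ge H(\eta)-\varepsilon>H(0)+\varepsilon\ge A_n(y_0,0).$$

At $t=\mu(y)+\eta$, the same argument gives $A_n(y,t)<A_n(y_0,0)$. Hence $\|\bar\mu_n-\mu\|_D\le2\varepsilon/\kappa$ whenever $2\varepsilon<\kappa$. ∎

## VIII. Examples

*Non-Gaussian noise.* Let $\{\xi_n\}$ be stationary and ergodic, taking the values $\pm b$ with equal probabilities. Then

$$E\{U_{n-1}\mid V_n=v\}=v-b\tanh(bv).$$

The regression estimated in [8] and [9] is no longer proportional to $m^{-1}$, and for $b>1$ it is not even monotone. Theorems 1 and 2 apply without change.

*Long memory.* Let $\lambda_i=i^{-\alpha}$ with $1/2<\alpha<1$, and let $\{Z_n\}$ be any stationary ergodic process independent of the input. The filter output has nonsummable correlations. Nevertheless, (5.1) holds, and the error of (3.1) is asymptotically normal at the rate $n^{-1/2}$.

*The system of* [9]. There the additive constant can be recovered as well. The original internal signal is Gaussian with zero mean and summable correlations. The covariance of two indicators of jointly Gaussian variables is bounded by the absolute value of their correlation. The empirical distribution function therefore has variance $O(1/n)$ uniformly, and the sample median of the internal signal is $O_P(n^{-1/2})$. If $\hat y$ is the sample median of the outputs, Theorem 1 shows that $\mu_n(y)-\mu_n(\hat y)$ estimates a nonzero multiple of $m^{-1}(y)$ at the rate $n^{-1/2}$. This holds uniformly on compact subsets of the range, and no derivative of $m$ is needed.

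## IX. Final Remarks and Conclusion

The linear block can be identified by the correlation method; compare Brillinger [2]. Let the input be standard Gaussian and independent of $\{Z_n\}$, and let (2.3) and (2.5) hold. For fixed $k\ge2$, put

$$\hat\lambda_k=\frac{\sum_iU_{i-k}1\{Y_i\le y_0\}}{\sum_iU_{i-1}1\{Y_i\le y_0\}}.$$

The variable $U_{i-k}-\lambda_kU_{i-1}$ is uncorrelated with $\sum_{j\le k}\lambda_jU_{i-j}$, and hence independent of it. So $(U_{i-k}-\lambda_kU_{i-1})1\{Y_i\le y_0\}$ has zero mean given the disturbance and the inputs before time $i-k$. Such terms are uncorrelated at lags of $k$ or more. The denominator equals $-nB_n(y_0)$, with $B_n$ as in Section III, and $1/B_n(y_0)=O_P(1)$. Thus $\hat\lambda_k-\lambda_k=O_P(n^{-1/2})$.

Some limits of the results should be noted. The output is measured without additional noise, and convergence is proved on compact intervals. The lower bounds are worst-case statements: in a particular system, a correct model of the dynamics may give a variance below $\sigma_*^2$. In Theorem 3, $N$ is fixed as $n$ grows, and we give no rule $N(n)$ that attains $\sigma_*^2$ exactly for all ergodic disturbances.

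Within these limits, the Gaussian noise, exponential stability, and smoothness assumed in [9] can all be removed, while the rate improves to the optimal $n^{-1/2}$.

## Appendix A

The first lemma is a chaining argument of a familiar kind; see van de Geer [19] for general martingale versions. We write $\|\cdot\|_p$ for the $L^p(P)$ norm.

*Lemma A1:* Let $p\ge4$ and $1/n\le t_n\le n^{-1/2}$. Let $W_i\ge0$ and $V_i$ be adapted to a filtration $\{\mathcal F_i\}$. Suppose that, for $j=1,2,p$, all $v$, and all $t>0$,

$$E\{W_i^j\mid\mathcal F_{i-1}\}\le K,\qquad E\{W_i^j1\{v<V_i\le v+t\}\mid\mathcal F_{i-1}\}\le K\max(t,t_n).$$

Using regular conditional distributions, put

$$e(v)=\frac1n\sum_{i=1}^n\Big[W_i1\{V_i\le v\}-E\{W_i1\{V_i\le v\}\mid\mathcal F_{i-1}\}\Big].$$

Divide an interval $J$ of length $|J|\le L$ into $2^k$ equal cells, and let $e^{(k)}(v)$ be the value of $e$ at the largest grid point not exceeding $v$. Then

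$$\Big\|\sup_J|e|\Big\|_p\le Cn^{-1/2}$$

and, whenever $|J|2^{-k}\ge t_n$,

$$\Big\|\sup_J|e-e^{(k)}|\Big\|_p\le C\big(2^{-k/4}n^{-1/2}+t_n\big).$$

The constant depends only on $p$, $K$, and $L$.

*Proof:* For martingale differences $d_i$, Rosenthal's inequality [12, Theorem 2.12] states that

$$E\Big|\sum d_i\Big|^p\le C_p\Big[E\Big(\sum E\{d_i^2\mid\mathcal F_{i-1}\}\Big)^{p/2}+\sum E|d_i|^p\Big].$$

It gives $\|e(v)\|_p\le Cn^{-1/2}$. Since $nt_n\ge1$, it also gives

$$\|e(v+t)-e(v)\|_p\le C\big(\max(t,t_n)/n\big)^{1/2}.$$

Let $k_*$ be the first $k\ge0$ with $|J|2^{-k}\le t_n$. Let $\Delta_k$ be the largest absolute increment of $e$ across a cell of level $k$. For $k\le k_*$,

$$\|\Delta_k\|_p\le C2^{k/p}2^{-k/2}n^{-1/2}\le C2^{-k/4}n^{-1/2}.$$

Clearly $|e^{(k)}-e^{(k-1)}|\le\Delta_k$. Moreover, $e$ is a difference of two nondecreasing functions, the second of which increases by at most $Kt_n$ across a cell of level $k_*$. Hence $|e-e^{(k_*)}|\le\Delta_{k_*}+2Kt_n$. Summing over the levels proves both bounds. ∎

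*Lemma A2:* Let the input be standard Gaussian, and let (2.2) and (5.1) hold. Call a measurable $\eta$ *admissible* if $|\eta(u,x)|\le C(1+|u|)$ and, for each $x_0$, $\eta(u,\cdot)$ is continuous at $x_0$ for almost every $u$. For admissible $\eta$ and $\tilde\eta$,

$$E_n(\eta\tilde\eta)\to\langle\eta,\tilde\eta\rangle\quad\text{in probability}.$$

If also $E\eta(U,x)=0$ for all $x$, then $\sqrt nE_n\eta$ converges in distribution to $N(0,\|\eta\|^2)$.

*Proof:* The function $b(x)=E(\eta\tilde\eta)(U,x)$ is bounded and continuous. The difference $E_n(\eta\tilde\eta)-n^{-1}\sum b(\xi_i)$ is a martingale average with variance $O(1/n)$. The first claim follows from (5.1).

For the second, the averaged conditional variances converge to $\|\eta\|^2$, and bounded conditional fourth moments give the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem [12, Corollary 3.1]. ∎

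## Appendix B

*Lemma B1:* Let (2.3) and (2.4) hold. Let $H$ have a continuous derivative $h\ge\kappa>0$ on $J$, and let $\Lambda$ be $2/\kappa$ plus the variation of $1/h$ on $J$. Let $A$ be nondecreasing and right-continuous, and let $B$ be measurable. If $\|A-H\circ\mu\|_D$ and $\|B-h\circ\mu\|_D$ are at most $\varepsilon\le\kappa/2$, then

$$\sup_{y\in D}\left|\int_{y_0}^y\frac{dA}B-\mu(y)\right|\le2\varepsilon(\Lambda+L/\kappa).$$

*Proof:* Put $S(y)=\int_{y_0}^ydA/(h\circ\mu)$. Since $\mu$ is continuous and nondecreasing,

$$\int_{y_0}^y\frac{d(H\circ\mu)}{h\circ\mu}=\mu(y).$$

Integration by parts gives $|S-\mu|\le\varepsilon\Lambda$. Next, $B\ge\kappa/2$, so

$$\left|\frac1B-\frac1{h\circ\mu}\right|\le\frac{2\varepsilon/\kappa}{h\circ\mu}.$$

As $dA\ge0$, it follows that

$$\left|\int_{y_0}^y\frac{dA}B-S(y)\right|\le\frac{2\varepsilon}\kappa(L+\varepsilon\Lambda)\le\frac{2\varepsilon L}\kappa+\varepsilon\Lambda.$$

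Adding the two bounds proves the lemma. ∎

*Lemma B2:* Under (6.1), the residual $R$ in the proof of Theorem 3 satisfies $\|R\|^2=\sigma_*^2$.

*Proof:* All the $\ell_w$ and $\tau_k$ have zero conditional mean given $\xi$. Hence so does $R$.

We first show that $\sigma_*^2\le\|R\|^2$. For $a\in C_c^\infty$, put $s_a=a'(V)+\gamma(\xi)a(V)$. Integration by parts in $x$ gives

$$\langle\chi_k,s_a\rangle=-\int a\,d\nu_k.$$

For a smooth $\psi$ with compactly supported derivative, the same step and Stein's identity give

$$E[(\psi'(V)-U\psi(V))s_a]=-E[(\psi''(V)-U\psi'(V))a(V)]=E[\psi'(V)a'(V)].$$

Approximating $\psi_w$ by mollification, we obtain $\langle\ell_w,s_a\rangle=a(w)-a(0)$. Since $\nu_k(\mathbb R)=0$, it follows that $\langle\tau_k,s_a\rangle=0$. Therefore

$$a(v)-a(0)=\big\langle R,\ s_a-E\{s_a\mid\xi\}\big\rangle,$$

and the Cauchy–Schwarz inequality gives the claim.

For the converse, let $R\ne0$ and define

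$$a(w)=\langle R,\ell_w\rangle=\int_0^w\left[E\{R\mid V=z\}+\frac{E[RU1\{V\le z\}]}{f(z)}\right]dz.$$

This function is locally absolutely continuous, with $a(0)=0$ and $a(v)=\|R\|^2$. The relations $\langle R,\tau_k\rangle=0$ read

$$\iint\omega'(u)\big[\Omega(x)R(u,x)+\Omega'(x)a(u+x)\big]g(x)\,dx\,du=0.\tag{B.1}$$

A locally integrable function orthogonal to the derivatives of all hats has equal averages over adjacent rational intervals, and so is constant almost everywhere. Taking $\Omega=1$ and recalling that $ER=0$, we find $\int R(u,x)g(x)\,dx=0$ for almost all $u$. Put

$$\rho(u,x)=\int_{-\infty}^xR(u,z)g(z)\,dz=-\int_x^\infty R(u,z)g(z)\,dz.$$

Integrating (B.1) by parts in $x$ shows that $a(u+x)g(x)-\rho(u,x)$ is orthogonal to $\omega'(u)\tilde\omega(x)$ for all hats $\omega,\tilde\omega$. This function is continuous in $x$. Hence, for almost all $(u,u')$ and all $x$,

$$[a(u+x)-a(u'+x)]\,g(x)=\rho(u,x)-\rho(u',x).\tag{B.2}$$

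Let $U'$ be a copy of $U$ independent of $(U,\xi)$. Write $\nabla\eta=\eta(U,\xi)-\eta(U',\xi)$, regarding $a$ and $a'$ as functions of $u+x$. Differentiating (B.2) in $x$ gives

$$\nabla a'+\gamma\nabla a=\nabla R.\tag{B.3}$$

Thus $I(a)=\frac12E(\nabla R)^2=\|R\|^2$, and $[a(v)-a(0)]^2/I(a)=\|R\|^2$.

It remains to approximate $a$ by functions in $C_c^\infty$. Hardy's inequality states that

$$\int_0^{1/2}\Big(\frac1t\int_0^tb\Big)^2dt\le4\int_0^{1/2}b^2.$$

Applied with $t=G(x)$ and with $t=1-G(x)$, it yields $\|\rho/\min(G,1-G)\|\le2\|R\|$. By (B.2) and (6.1),

$$E\big[(1+|\gamma|)^2(\nabla a)^2\big]<\infty.$$

Then (B.3) gives $E(\nabla a')^2<\infty$. Stein's identity gives $(E\{a'(V)\mid\xi\})^2\le\mathrm{var}\{a(V)\mid\xi\}$, and hence $Ea'(V)^2<\infty$.

For every locally absolutely continuous $b$,

$$I(b)\le2Eb'(V)^2+E[\gamma^2(\nabla b)^2].$$

First truncate the values of $a$ at $\pm M$. The error $b$ satisfies $|b'|\le|a'|$ and $|\nabla b|\le|\nabla a|$, so $I(b)\to0$ as $M\to\infty$ by dominated convergence. Next multiply the truncated function by smooth cutoffs that tend to 1 and whose derivatives tend uniformly to zero. Finally, mollify. The errors of these two steps also tend to zero in the seminorm $I^{1/2}$, because $E\gamma(\xi)^2<\infty$ and $f$ is bounded. The values at $0$ and $v$ converge at each step. Therefore $\sigma_*^2\ge\|R\|^2$. ∎
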